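# Beyond Entropy Counting: A Short Proof of End-to-End Privacy for Secure Collaborative Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The CLOVER protocol of Basaran, Lu and Güler lets $N$ users train a neural network so that any $T$ of them learn nothing about the others' data beyond the final model. We give a short, self-contained proof of this guarantee for the entire execution. It rests on one observation: the mask that hides a broadcast cancels completely, so it never affects a later encoded value. All broadcasts, across all rounds, therefore form a single one-time pad. The adversaries' remaining messages are then recovered by subtraction and interpolation. The proof needs no entropy calculation, coupling of executions, hybrid argument or composition theorem. We also show that the protocol's MDS requirement cannot be relaxed.

## 1. Introduction

Secret sharing allows data-owners to compute on their joint data without disclosing it (Shamir, 1979; Ben-Or et al., 1988). Packing several secrets into one polynomial, also called Lagrange coding, reduces each user's workload (Franklin & Yung, 1992; Yu et al., 2019; So et al., 2020). Multiplication raises the degree of this polynomial, so a long computation must repeatedly lower it.

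CLOVER (Basaran et al., 2023, henceforth BLG) does so with two correlated random polynomials prepared offline. One masks a broadcast, and the other removes the mask at a lower degree. This is a packed form of the double sharing of Damgård & Nielsen (2007). Its model update also applies a linear map to the packed secrets, as in the sharing transformation of Goyal et al. (2022). The main theorem of BLG, their Theorem 4.1, asserts that the whole training run is perfectly private.

**Analysis bottleneck.** By the time a mask is used, the adversaries have already seen shares of it and of its correlated partner. A proof that follows the protocol in time must account for this knowledge at every step.

BLG do so by computing two conditional entropies, in their displays (35)–(54). That calculation covers one degree reduction. Privacy of the dataset encoding is cited, repeated reductions and model updates are left to analogy, and the final decoding is not analyzed.

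Cryptographic proofs usually build a simulator gate by gate or through composition; Asharov & Lindell (2017) give a detailed treatment for the protocol of Ben-Or et al. The shortest complete argument we know for a double-sharing protocol, preprocessing included, is that of Kim et al. (2026, Sec. V-A), for a different encoding. They identify the conditional law of a mask pair as uniform on a coset and show that randomness extraction preserves this law. They then construct a linear lift and use it to couple real and simulated executions, maintaining an invariant through every gate.

**Contributions.** We never condition on the offline shares that the adversaries receive. We take their shares of each reduction's *output* as the free variables, and compute the offline shares from these at the end.

- We prove the full privacy theorem, from dataset encoding to final decoding, for every coalition of at most $T$ users.
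- We treat all rounds at once. The only algebraic tools are polynomial interpolation and the inversion of one matrix.
- We show that privacy fails if the matrix used to combine the users' randomness is not MDS.

The ingredients are classical. Extracting randomness with a Vandermonde matrix is as in Damgård & Nielsen (2007). Setting output shares aside and restoring them by interpolation is a textbook device (Cramer et al., 2015, Ch. 3). BLG use the cancellation of masks to establish correctness, and their step (39) eliminates the high-degree offline shares by matrix inversion. Our contribution is to use the cancellation for privacy, which makes the step-by-step analysis unnecessary.

## 2. Problem Formulation

**Multi-party Neural Network Training.** User $i\in[N]$ owns features and labels $\mathcal D_i=(\mathbf X_i,\mathbf Y_i)$ over $\mathbb F_p$. The joint distribution of $\mathcal D=(\mathcal D_1,\dots,\mathcal D_N)$ is arbitrary. Starting from a random model $\mathbf W(0)$, the users run $J$ rounds of

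$$\mathbf W(t+1)=\mathbf W(t)-\frac{\eta}{m}\sum_{b\in[m]}\nabla\mathcal L(\mathbf W(t);\mathbf x_b,\mathbf y_b),\tag{1}$$

where the sum is over all $m$ data points and the loss $\mathcal L$ is a polynomial. As in BLG, all operations take place in $\mathbb F_p$, and $\eta/m$ is a public scalar.

**Threat Model.** A set $\mathcal T$ of at most $T$ users follows the protocol and pools what it sees. The other users form the set $\mathcal H$. Point-to-point channels are private. The view $\mathcal M_{\mathcal T}$ consists of everything that the users in $\mathcal T$ draw at random, receive or compute.

Users may drop out during training, in a pattern independent of the data and randomness. Within the recovery threshold, a dropout removes messages without changing the remaining ones. It therefore suffices to prove privacy when every message is delivered.

**Information-theoretic Privacy.** The requirement is

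$$I\big(\mathcal D_{\mathcal H};\mathcal M_{\mathcal T}\,\big|\,\mathcal D_{\mathcal T},\mathbf W(J)\big)=0.\tag{2}$$

**Main Problem.** The view contains messages from many rounds, linked by nonlinear computations.

- *Can (2) be proved for all rounds at once, without tracking what the adversaries know along the way?*

## 3. The CLOVER Framework

We restate the protocol compactly. App. A matches this description to the formulas of BLG. Unless stated otherwise, random draws are uniform, mutually independent and independent of the data.

**Notation.** Fix distinct public points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_{K+T}\in\mathbb F_p$. For a matrix-valued polynomial $f$, call $f(\alpha_j)$ the *share* of user $j$, and call $f(\boldsymbol\beta)\triangleq(f(\beta_1),\dots,f(\beta_K))$ the *content*.

Let $E(\mathbf s;\mathbf Q)$ be the polynomial of degree less than $K+T$ with content $\mathbf s$ whose values at $\beta_{K+1},\dots,\beta_{K+T}$ form the tuple $\mathbf Q$. It is linear in $(\mathbf s,\mathbf Q)$.

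Users combine their randomness with a public $(N-T)\times N$ matrix $\Lambda$. For matrices or polynomials $x_1,\dots,x_N$ of equal shape, write

$$\Lambda(x_i)_i\triangleq\text{the vertical stack of the blocks }\sum_{i\in[N]}\Lambda_{ai}x_i,\quad a\in[N-T].\tag{3}$$

Each user thus contributes a $1/(N-T)$ fraction of the required number of rows. As in BLG, row counts are taken to be divisible by $N-T$.

The matrix $\Lambda$ is *MDS*, meaning that any $N-T$ of its columns are linearly independent. BLG use $\Lambda_{ai}=\lambda_a^i$. This is MDS for $\lambda_a=\gamma^{a-1}$ with $\gamma$ a generator of $\mathbb F_p^\times$, since it is then a Vandermonde matrix in the distinct nodes $\gamma,\dots,\gamma^N$.

**Dataset and Label Encoding.** User $i$ splits $\mathcal D_i$ into $K$ shards, draws $\mathbf V_i$, and sends each user its share of

$$u_i=E(\mathcal D_i;\mathbf V_i).\tag{4}$$

**Model Initialization.** The users obtain shares of

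$$y_0=E\big((\mathbf W(0),\dots,\mathbf W(0));\mathbf Q_0\big).\tag{5}$$

BLG specify only this outcome, so we cover two ways to reach it.

- A dealer draws $\mathbf W(0)$ from any distribution, draws $\mathbf Q_0$, and distributes the shares.
- Without a dealer, user $i$ draws $\omega_i$ and $\mathbf Q_{0,i}$ and distributes shares of $\sigma_{0,i}=E((\omega_i,\dots,\omega_i);\mathbf Q_{0,i})$. Layer by layer, the users form $y_0=\Lambda(\sigma_{0,i})_i$. Then (5) holds with $\mathbf W(0)=\Lambda(\omega_i)_i$ and $\mathbf Q_0=\Lambda(\mathbf Q_{0,i})_i$.

**Forward/Backward Propagation.** Number the degree reductions and model updates of all rounds as steps $g=1,\dots,G$. Step $g$ outputs shares of a polynomial $y_g$. Before this step, each user applies a public polynomial map $F_g$ to its own shares, obtaining its share of

$$f_g(z)=F_g\big(u_1(z),\dots,u_N(z),y_0(z),\dots,y_{g-1}(z)\big).\tag{6}$$

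This polynomial has degree at most a public bound $M_g<N$. The particular maps $F_g$ play no role in the proof.

**Double Lagrange Coding.** Step $g$ re-encodes $A_gf_g(\boldsymbol\beta)$ at low degree, for a public linear map $A_g$. In a degree reduction, $A_g$ is the identity. In a model update, it sums the gradients of all data points and repeats the sum $K$ times. Either map acts on every matrix row separately and identically, so it commutes with (3).

*(Offline)* User $i$ draws a polynomial $\psi_{g,i}$ of degree at most $M_g$ and a tuple $\mathbf Q_{g,i}$. It distributes shares of $\psi_{g,i}$ and of

$$\sigma_{g,i}=E\big(A_g\psi_{g,i}(\boldsymbol\beta);\mathbf Q_{g,i}\big).\tag{7}$$

Let $\psi_g,\sigma_g,\mathbf Q_g$ be the combinations (3) of these three families. Each user computes its shares of $\psi_g$ and $\sigma_g$. By linearity, $\sigma_g=E(A_g\psi_g(\boldsymbol\beta);\mathbf Q_g)$.

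*(Online)* The users broadcast their shares of $h_g$, interpolate it, and compute their shares of $y_g$, where

$$h_g=f_g-\psi_g,\qquad y_g=E\big(A_gh_g(\boldsymbol\beta);\mathbf 0\big)+\sigma_g.\tag{8}$$

Substituting for $\sigma_g$ gives

$$y_g=E\big(A_gf_g(\boldsymbol\beta);\mathbf Q_g\big).\tag{9}$$

Thus $\psi_g$ cancels from the *whole polynomial* $y_g$.

**Final Decoding.** Each layer of the encoded model starts from $y_0$ and is updated by subtracting $\frac{\eta}{m}y_g$ at that layer's update steps. The final encoded model $w$ therefore has degree less than $K+T$ and content $(\mathbf W(J),\dots,\mathbf W(J))$. The users reveal their shares of $w$.

## 4. Theoretical Analysis

Our first result is Theorem 4.1 of BLG.

**Theorem 4.1.** *(Information-theoretic privacy) For every data distribution, every number of rounds $J$, and every $\mathcal T\subseteq[N]$ with $|\mathcal T|\le T$, CLOVER satisfies*

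$$I\big(\{\mathbf X_i,\mathbf Y_i\}_{i\in\mathcal H};\mathcal M_{\mathcal T}\,\big|\,\{\mathbf X_i,\mathbf Y_i\}_{i\in\mathcal T},\mathbf W(J)\big)=0.$$

*Proof.* See App. B, which writes $\mathcal M_{\mathcal T}$ as a function of $\mathcal D_{\mathcal T}$, $\mathbf W(J)$ and independent uniform noise. □

BLG call for an MDS matrix, but display only the minor formed by the first $N-T$ users. The next result shows that every such minor must be nonzero. Our explicit statement of the requirement therefore does not weaken their theorem.

**Theorem 4.2.** *(Necessity of the MDS condition) Suppose instead that, for some $\mathcal T$ of size $T$, the columns of $\Lambda$ outside $\mathcal T$ are dependent. Let $J\ge1$, let $\mathbf W(0)$ be uniform, and let the honest users hold at least two data points. Then, for some data distribution, the left side of (2) is at least $1-1/p$ bits.*

*Proof.* See App. C. □

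## 5. Conclusion

The privacy of CLOVER follows from the cancellation (9) that makes it correct. One family of masks makes the adversaries' shares uniform, and a second, independent family makes the broadcasts uniform. The rest of the view is determined by these, the adversaries' own data and randomness, and the final model. Since the maps $F_g$ are arbitrary, the same proof applies to any polynomial computation built from these steps.

## A. Double Lagrange Coding and Model Updating

The table identifies our notation with that of BLG. Its equation numbers are theirs.

| Here | Degree reduction | Update of layer $l$ |
|---|---|---|
| $f_g$ | $f$ | coded gradients $r_b^l$, $b\in[m/K]$, side by side |
| $M_g$ | $M$ | $3(K+T-1)$ |
| $\psi_{g,i}$ | $\psi_i$, (10) | $\mu_{bi}^l$, side by side, (23) |
| $\mathbf Q_{g,i}$ | $(\mathbf Q_{ik})_k$ | $(\mathbf E_{ik})_k$ |
| $\sigma_{g,i}$ | $\sigma_i$, (12) | $\tau_i^l$, (27) |
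| shares of $\psi_g,\sigma_g$ | (14), (16) | (24), (28) |
| shares of $h_g,y_g$ | (18), (21) | (32), (33) |

BLG draw $\psi_{g,i}$ through independent uniform values at $M_g+1$ distinct points. By interpolation, this gives a uniform polynomial of degree at most $M_g$.

## B. Information-Theoretic Privacy

*Proof of Theorem 4.1.* Choose a set $\mathcal C\supseteq\mathcal T$ of exactly $T$ users. We use two facts.

**(a)** A polynomial of degree less than $K+T$ is specified, freely and uniquely, by its content and its shares at $\mathcal C$, since these are its values at $K+T$ distinct points. In particular, for fixed $\mathbf s$, the map from $\mathbf Q$ to the shares of $E(\mathbf s;\mathbf Q)$ at $\mathcal C$ is a bijection.

**(b)** The map $(x_i)_{i\in[N]}\mapsto\big((x_i)_{i\in\mathcal C},\,\Lambda(x_i)_i\big)$ is a bijection, since the columns of $\Lambda$ outside $\mathcal C$ form an invertible matrix.

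Define $\mathbf Z=(\mathbf R,\mathbf S,\mathbf h)$, where

- $\mathbf R$ lists the draws $\omega_i,\mathbf Q_{g,i},\psi_{g,i}$ of the users $i\in\mathcal C$;
- $\mathbf S$ lists the shares at $\mathcal C$ of $u_1,\dots,u_N,y_0,\dots,y_G$;
- $\mathbf h=(h_1,\dots,h_G)$ lists the broadcast polynomials.

**Step 1: $\mathbf Z$ is independent noise.** Apply (b) to each family of draws that is combined by $\Lambda$. It shows that

$$(\mathcal D,\mathbf W(0)),\qquad \mathbf R,\qquad \mathbf U\triangleq(\mathbf V_1,\dots,\mathbf V_N,\mathbf Q_0,\dots,\mathbf Q_G),\qquad \boldsymbol\psi\triangleq(\psi_1,\dots,\psi_G)$$

are mutually independent, and that the last three are uniform.

Fix $(\mathcal D,\mathbf W(0))$ and $\mathbf R$. This fixes the content of every $u_i$ and $y_g$, because (6) and (9), evaluated at $\beta_1,\dots,\beta_K$, are simply the unencoded training computation. By (4), (5) and (9), each of these polynomials encodes its fixed content with its own component of $\mathbf U$. So (a) makes $\mathbf U\mapsto\mathbf S$ a bijection, and $\mathbf S$ is uniform.

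Now fix $\mathbf U$ as well. This fixes every $u_i$ and $y_g$, and hence every $f_g$, while $\boldsymbol\psi$ remains uniform. Since $\deg f_g\le M_g$, the list $\mathbf h=(f_1,\dots,f_G)-\boldsymbol\psi$ is uniform on the same space as $\boldsymbol\psi$.

Thus $\mathbf Z$ is uniform and independent of $(\mathcal D,\mathbf W(0))$. By (1), it is independent of $(\mathcal D,\mathbf W(J))$.

**Step 2: $(\mathbf Z,\mathcal D_{\mathcal T},\mathbf W(J))$ determines the view.** It suffices to recover the random draws and incoming messages of each $j\in\mathcal T$. Its draws other than $\mathbf V_j$ are in $\mathbf R$. Its dataset shares, and any share from a dealer, are in $\mathbf S$. The online broadcasts are evaluations of $\mathbf h$. Two items remain.

*The mask $\mathbf V_j$ and the final decoding.* The contents of $u_j$ and $w$ are given by $\mathcal D_j$ and $\mathbf W(J)$. Their shares at $\mathcal C$ follow from $\mathbf S$. By (a) we recover both polynomials, and with them $\mathbf V_j$ and all shares of $w$.

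*The offline messages.* The list $\mathbf S$ gives $y_g(\alpha_j)$ and, through (6), $f_g(\alpha_j)$. Reading (8) backwards,

$$\psi_g(\alpha_j)=f_g(\alpha_j)-h_g(\alpha_j),\qquad \sigma_g(\alpha_j)=y_g(\alpha_j)-E\big(A_gh_g(\boldsymbol\beta);\mathbf 0\big)(\alpha_j).$$

These are the combinations (3) of the messages $(\psi_{g,i}(\alpha_j))_i$ and $(\sigma_{g,i}(\alpha_j))_i$. Without a dealer, $y_0(\alpha_j)$ is likewise the combination of $(\sigma_{0,i}(\alpha_j))_i$. In each case $\mathbf R$ gives the terms with $i\in\mathcal C$, so (b) gives all $N$ terms.

By Step 2 and data processing, and then by Step 1,

$$I\big(\mathcal D_{\mathcal H};\mathcal M_{\mathcal T}\mid\mathcal D_{\mathcal T},\mathbf W(J)\big)\le I\big(\mathcal D_{\mathcal H};\mathbf Z\mid\mathcal D_{\mathcal T},\mathbf W(J)\big)=0.\qquad\square$$

## C. Necessity of the MDS Condition

*Proof of Theorem 4.2.* Choose a nonzero $\mathbf v\in\mathbb F_p^{N-T}$ such that $\mathbf v^{\mathrm T}\Lambda$ vanishes outside $\mathcal T$. For a matrix $\mathbf B$ with row blocks $\mathbf B_1,\dots,\mathbf B_{N-T}$, write $\mathbf v\cdot\mathbf B=\sum_a v_a\mathbf B_a$. The adversaries know

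$$\mathbf v\cdot\psi_1=\sum_{i\in\mathcal T}(\mathbf v^{\mathrm T}\Lambda)_i\,\psi_{1,i},$$

so they also know $\mathbf v\cdot f_1=\mathbf v\cdot h_1+\mathbf v\cdot\psi_1$. CLOVER's first reduction acts on the product of the encoded first-layer weights $\mathbf W^1(0)$ and the encoded features. Evaluating at $\beta_1,\dots,\beta_K$ therefore reveals $(\mathbf v\cdot\mathbf W^1(0))\,\mathbf x$ for every data point $\mathbf x$.

Give two honest data points the same label. Let a fair bit decide which has the first unit vector $\mathbf e_1$ as its features and which has $\mathbf 0$, and fix all other data. The sum in (1) is symmetric in the data points, so the bit is independent of $\mathbf W(J)$.

With probability at least $1-1/p$, we have $(\mathbf v\cdot\mathbf W^1(0))\,\mathbf e_1\ne\mathbf 0$. Exactly one of the two revealed vectors is then nonzero, which identifies the bit. The view thus lowers the bit's conditional entropy from $1$ to at most $1/p$. □

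Choosing the $\lambda_a$ distinct and nonzero does not prevent this. Take $N=4$, $K=T=1$, $p\ge7$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,2,-3)$. The first three columns of $(\lambda_a^i)$ are independent. However, $\lambda_a^4=7\lambda_a^2-6\lambda_a$ for every $a$, so columns $1,2,4$ are dependent and user $3$ alone violates (2).
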